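# Tight Storage Bounds for Deterministic Span Methods for Equilibrium Problems over the Fixed-Point Set of a Sequence of Cutters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many vectors must be stored to solve an equilibrium problem approximately when its constraint set is accessible only through cutters. The Hilbert space is infinite dimensional and the constraint set lies in the unit ball. The diagonal subdifferential $F$ of the bifunction is $1$-Lipschitz and $\rho$-strongly monotone, with $\|F0\|\le1$. The cutter may change from call to call, but its fixed-point set does not. We consider deterministic methods that form their points as linear combinations of stored vectors. For $0\le\rho\le1/2$ and small $\varepsilon$, we prove that $\Theta(\rho^{-1}\ln(1+\rho/\varepsilon))$ vectors are necessary and sufficient to return a point whose fixed-point residual and equilibrium gap are at most $\varepsilon$. This is $\Theta(1/\varepsilon)$ in the monotone case, and no number of iterations compensates for less storage. In contrast, five vectors suffice if $F$ is a gradient, or if one fixed nonexpansive cutter is used. The lower bound remains true for a single continuous cutter when the method makes boundedly many calls and never calls twice at the same point.

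**Keywords:** cutter; equilibrium problem; fixed point; lower bound; monotone operator; storage complexity

## 1. Introduction

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and closed unit ball $\mathbb B$. We study the following approximate equilibrium problem, where $0<\varepsilon\le1$.

**Problem 1 (EP$_\varepsilon$).** *Let $T_1,T_2,\ldots:\mathcal H\to\mathcal H$ be cutters with the same fixed-point set $C$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. The $n$-th call, made at a point $x^n$, returns $y^n=T_nx^n$. The task is to stop after some call and return its point $x^n$, which must satisfy*
$$\|T_nx^n-x^n\|\le\varepsilon\qquad\text{and}\qquad f(x^n,y)\ge-\varepsilon\quad\text{for all }y\in C. \tag{1}$$

Equilibrium problems over fixed-point sets of nonexpansive operators were treated by Iiduka and Yamada [1] and by Thuy and Hai [2]. Promsinchai and Nimana [3] passed to cutters by using the extrapolated cyclic operator of Cegielski and Censor [4]. They proved strong convergence for strongly monotone bifunctions, and they named the absence of stored information as the main advantage of their method. Related methods for variational inequalities, also with iteration-dependent operators, appear in [5,6]. The result of [3] is asymptotic. It leaves open whether so little storage can deliver a point of prescribed accuracy.

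For minimization it can. The outer approximation methods of Haugazeau [7] and Combettes [8] compress all earlier cuts into one half-space, and the objective value measures their progress. An equilibrium problem has no such objective. One can keep every cut, as is done for best approximation in [9], but then the storage grows with the number of iterations.

In this paper, we show that storage is unavoidable and find its order. We work under Assumption 1 below: $C\subset\mathbb B$, and the diagonal subdifferential $F$ is $1$-Lipschitz and $\rho$-strongly monotone with $\|F0\|\le1$. Let $K(\rho,\varepsilon)$ be the least number of vectors with which a deterministic span method (Definition 2) solves all such instances. Put
$$q:=\sqrt{\frac{1-\rho}{1+\rho}},\qquad \Lambda(\rho,\varepsilon):=\frac1\rho\ln\Big(1+\frac\rho\varepsilon\Big),\qquad\Lambda(0,\varepsilon):=\frac1\varepsilon .$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that*
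$$c_1\Lambda(\rho,\varepsilon)\le K(\rho,\varepsilon)\le c_2\Lambda(\rho,\varepsilon)\qquad(0\le\rho\le1/2,\ 0<\varepsilon\le1/100).$$
*Moreover, for fixed $\rho\in(0,1)$ and $\varepsilon\to0$,*
$$\frac{\ln(1/\varepsilon)}{2\ln(1/q)}-O(1)\le K(\rho,\varepsilon)\le\frac{\ln(1/\varepsilon)}{\ln(1/q)}+O(1).$$

The need for storage comes from combining the two features of [3], equilibrium problems and general cutters. Five vectors suffice for every $\varepsilon$ if $F$ is a gradient, or if all $T_n$ equal one nonexpansive cutter (Proposition 1). For methods that make boundedly many calls at distinct points, the lower bound holds with a single continuous cutter that satisfies the hypotheses of [3].

Memory lower bounds are known for convex optimization and feasibility in $\mathbb R^d$, following a question of Woodworth and Srebro [10]; see [11–13]. They count bits, cover more general algorithms, and trade memory against calls. In those problems a bounded number of vectors suffices if enough calls are allowed, whereas here it does not. The Faber–Manteuffel theorem [14] is similar in spirit, but it concerns short recurrences for optimal Krylov iterates rather than attainable accuracy.

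Our proofs use several known ideas. Chain examples with geometrically decaying solutions are standard in lower bounds on iterations [15,16], and determinant maximization is borrowed from matrix completion [17]. The upper bound combines Haugazeau steps with the Peaceman–Rachford [18,19] and Halpern [16,20] iterations. The main new ingredient is Lemma 5, which makes the progress along the chain depend on storage instead of time.

Section 2 contains the definitions and tools. Section 3 gives the algorithm behind the upper bound. Section 4 constructs the worst-case example and completes the proof of Theorem 1. Section 5 concludes.

## 2. Preliminaries

For background we refer to [21]. We write $P_Q$ for the metric projection onto a closed convex set $Q$, and
$$H(a,p):=\{y\in\mathcal H:\langle a-p,y-p\rangle\le0\}.$$
Expanding the squares gives, for every $y\in H(a,p)$,
$$\|a-y\|^2\ge\|a-p\|^2+\|p-y\|^2,\qquad\|2p-a-y\|\le\|a-y\|. \tag{2}$$

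**Definition 1.** *An operator $T$ with $\operatorname{Fix}T\neq\emptyset$ is a cutter if $\operatorname{Fix}T\subset H(x,Tx)$ for all $x$. It satisfies the demi-closedness (DC) principle if $v^k\rightharpoonup v$ and $\|Tv^k-v^k\|\to0$ imply $v\in\operatorname{Fix}T$.*

**Assumption 1.** *Let $\rho\in[0,1)$.*

*(A1) The set $C$ is nonempty and $C\subset\mathbb B$.*

*(A2) Each $f(x,\cdot)$ is convex and continuous, and its subdifferential $\partial_2f(x,x)$ at $x$ is a singleton $\{Fx\}$. In particular, $f(x,y)\ge\langle Fx,y-x\rangle$.*

*(A3) We have $\|F0\|\le1$, $\|Fx-Fy\|\le\|x-y\|$ and $\langle Fx-Fy,x-y\rangle\ge\rho\|x-y\|^2$ for all $x,y$.*

**Definition 2.** *A span method with $K\ge1$ vectors is a deterministic procedure that holds at most $K$ vectors, initially independent of the instance. In one step it forms a linear combination $x$ of these vectors, acquires one of $x$, $Fx$ or the answer to a call at $x$, and then discards vectors until at most $K$ remain. Its coefficients and all its other decisions may depend arbitrarily on $\rho$, $\varepsilon$ and everything seen so far, including discarded vectors.*

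Thus scalar storage, scalar computation and the number of steps are unrestricted.

**Remark 1.** (i) The constants $1$ in Assumption 1 are a normalization. After rescaling, $\rho$ is the ratio of the strong monotonicity modulus to the Lipschitz constant.

(ii) Problem 1 covers the constraints of [3]. Let $V_1,\ldots,V_m$ be cutters with common fixed-point set $C$, and put $u^0=x$, $u^j=V_ju^{j-1}$. By [4] (Lemma 8 and Remark 10),
$$Tx:=x+\frac{\|u^m-x\|^2+\sum_j\|u^j-u^{j-1}\|^2}{2\|u^m-x\|^2}\,(u^m-x)\quad(x\notin C),\qquad Tx:=x\quad(x\in C),$$
is a cutter with $\operatorname{Fix}T=C$, so we may take $T_n=T$. The arithmetic–geometric mean inequality gives $\sum_j\|u^j-u^{j-1}\|^2\le\|Tx-x\|^2$. Nonconstant sequences $T_n$ arise when the order of the sweep or the choice of subgradients changes.

The contraction factor in the next lemma is known; see [19].

**Lemma 1.** *Under (A3), the operators $J:=(Id+F)^{-1}$ and $R:=2J-Id$ are defined on $\mathcal H$, $R$ is $q$-Lipschitz, and $\|R0\|\le2$. Moreover, $Ju$ is the fixed point of the $2^{-1/2}$-contraction $w\mapsto\frac12(w+u-Fw)$.*

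**Proof.** Let $d=x-x'$ and $g=Fx-Fx'$. Then $\|d-g\|^2\le2\|d\|^2$, which proves the last claim and the existence of $J$. Also $2\langle d,g\rangle\ge\rho(\|d\|^2+\|g\|^2)$, which is equivalent to $\|d-g\|\le q\|d+g\|$. Since $R(x+Fx)=x-Fx$, the operator $R$ is $q$-Lipschitz. Finally, $R(F0)=-F0$ gives $\|R0\|\le2$. □

**Lemma 2** ([20])**.** *Let $S:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point $\bar a$. If $b^0=0$ and $b^{j+1}=\frac{j+1}{j+2}Sb^j$, then $\|b^j-Sb^j\|\le2\|\bar a\|/(j+1)$.*

We also use the classical fact that the variational inequality of a continuous monotone operator over a nonempty bounded closed convex set has a solution [21]. The last lemma of this section turns a list of answers into an operator.

**Lemma 3.** *Let $x^1,\ldots,x^N$ be distinct, and suppose that $y^n\ne x^n$ and $\langle x^n-y^n,z-y^n\rangle=0$ for all $n$. Then there is a continuous cutter $T$, satisfying the DC principle, with $\operatorname{Fix}T=\{z\}$ and $Tx^n=y^n$ for all $n$.*

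**Proof.** Put $d_n=\|y^n-x^n\|\le\|z-x^n\|$. Take disjoint closed balls with centers $x^n$ and a common radius $0<r\le\frac12\min_n d_n$. Outside these balls put $Tx=z$. On the $n$-th ball put $t=\|x-x^n\|/r$ and
$$\nu=(1-t)(y^n-x^n)+t(z-x),\qquad Tx=x+\frac{\langle\nu,z-x\rangle}{\|\nu\|^2}\,\nu .$$
On this ball $\nu$ is bounded and $\langle\nu,z-x\rangle\ge d_n^2/4$, so $\|Tx-x\|$ is bounded away from zero. The operator $T$ is continuous, $Tx^n=y^n$, and $\langle x-Tx,z-Tx\rangle=0$ for every $x$. If $\|Tv^k-v^k\|\to0$, then $v^k$ eventually lies outside the balls, and hence $v^k\to z$. □

## 3. Algorithm and Its Convergence Result

The algorithm keeps a whole trajectory of a splitting method. In it, the projection of an anchor $a^j$ onto $C$ is replaced by a point $p^j$ with $C\subset H(a^j,p^j)$. The trajectory is revised until the points $p^j$ are nearly the projections of their anchors onto one convex set.

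If $\rho\le\varepsilon/60$, put $h=h_0=\lceil60/\varepsilon\rceil$. Otherwise put
$$h_0=\lceil1/\rho\rceil,\qquad h=h_0+\Big\lceil\frac{\ln(60\rho/\varepsilon)}{\ln(1/q)}\Big\rceil .$$
In both cases
$$\frac{10\,q^{h-h_0}}{h_0+1}\le\frac\varepsilon6. \tag{3}$$
Let $\lambda_j=\frac{j+1}{j+2}$ for $j<h_0$ and $\lambda_j=1$ otherwise. Set
$$\theta=\frac{\varepsilon}{36h+12},\qquad\delta=\frac{\theta^2}{5h+1}.$$
A fixed number of steps of the contraction in Lemma 1, started at $0$, defines an operator $\widetilde R$ with $\|\widetilde Ru-Ru\|\le\theta$ whenever $\|u\|\le5h+2$. The points $p^0,\ldots,p^h$ are stored. The anchors are recomputed when needed from
$$a^0=0,\qquad a^{j+1}=\lambda_j\widetilde R(2p^j-a^j). \tag{4}$$

---

**Algorithm 1: Stored-trajectory cutter method**

**Initialization:** Put $p^j:=a^j$ successively for $j=0,\ldots,h$.

**Step 1.** If $\|p^j\|>2$ for some $j$, put $G:=H(p^j,p^j/\|p^j\|)$ and go to Step 3. If $\operatorname{dist}(p^j,H(a^l,p^l))>\delta$ for some $j$ and $l$, put $G:=H(a^l,p^l)$ and go to Step 3.

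**Step 2.** Make a call at $p^h$, with answer $y$. If $\|y-p^h\|\le\varepsilon$, stop and return $p^h$. Otherwise put $j:=h$ and $G:=H(p^h,y)$.

**Step 3.** Replace $p^j$ by the projection of $a^j$ onto $H(a^j,p^j)\cap G$. Put $p^l:=a^l$ successively for $l=j+1,\ldots,h$, and go to Step 1.

---

**Remark 2.** The projection in Step 3 is a linear combination of $a^j$, $p^j$ and the normal of $G$. Evaluating (4) needs three working vectors and no call. Hence Algorithm 1 is a span method with $h+6$ vectors.

**Lemma 4.** *Under Assumption 1, at every visit to Step 1 and for all $j$,*
$$C\subset H(a^j,p^j),\qquad\|a^j\|\le5j,\qquad\|a^j-p^j\|\le5h+1 .$$
*The algorithm stops after at most $(1+(5h+1)^2/\delta^2)^{h+1}$ executions of Step 3.*

**Proof.** The inclusion is trivial when $p^j=a^j$. It is preserved by Step 3: we have $C\subset G$, and the new half-space contains $H(a^j,p^j)\cap G$. Now (2), applied to a point of $C$, gives $\|a^j-p^j\|\le\|a^j\|+1$ and $\|2p^j-a^j\|\le\|a^j\|+2$. By Lemma 1 and induction, $\|a^{j+1}\|\le\|a^j\|+5$.

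In Step 3 we always have $\operatorname{dist}(p^j,G)>\delta$. By (2), the number $\|a^j-p^j\|^2$ therefore grows by more than $\delta^2$, while $a^j$ and all earlier pairs are unchanged. The integer vector $(\lfloor\|a^l-p^l\|^2/\delta^2\rfloor)_{l=0}^h$ thus increases lexicographically, which gives the bound. □

**Theorem 2.** *Under Assumption 1, Algorithm 1 solves* **EP$_\varepsilon$***. Consequently, $K(\rho,\varepsilon)\le h+6$.*

**Proof.** Consider the final state, and let $Q$ be the closed convex hull of $C\cup\{p^0,\ldots,p^h\}$. Neither test in Step 1 applies. Together with Lemma 4, this gives $Q\subset2\mathbb B$ and
$$\langle a^j-p^j,y-p^j\rangle\le\delta(5h+1)=\theta^2\qquad(y\in Q).$$
Taking $y=P_Qa^j$ and adding $\langle a^j-P_Qa^j,p^j-P_Qa^j\rangle\le0$, we obtain
$$\|p^j-P_Qa^j\|\le\theta. \tag{5}$$

The operator $S:=R(2P_Q-Id)$ is $q$-Lipschitz. If $\bar x$ solves the variational inequality of $F$ over $Q$, then $\bar a=\bar x-F\bar x$ satisfies $P_Q\bar a=\bar x$, $S\bar a=\bar a$ and $\|\bar a\|\le5$. Let $b^0=0$ and $b^{j+1}=\lambda_jSb^j$. Lemma 2 bounds the residual of $b^{h_0}$ by $10/(h_0+1)$, and each later step multiplies this bound by $q$. By (3), $\|b^h-Sb^h\|\le\varepsilon/6$.

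By (4) and (5), $\|a^{j+1}-\lambda_jSa^j\|\le3\theta$. Hence $\|a^h-b^h\|\le3h\theta$, and
$$\|a^h-Sa^h\|\le\varepsilon/6+6h\theta .$$
Put $p=P_Qa^h$ and $w=J(2p-a^h)$. Then $Sa^h-a^h=2(w-p)$ and $p-a^h-Fp=(w-p)+(Fw-Fp)$. Thus $\|p-a^h-Fp\|\le\|a^h-Sa^h\|$, and (5) yields
$$\|p^h-a^h-Fp^h\|\le\varepsilon/6+(6h+2)\theta=\varepsilon/3 .$$
For $y\in C$ we have $\langle p^h-a^h,y-p^h\rangle\ge0$ and $\|y-p^h\|\le3$. It follows that $f(p^h,y)\ge\langle Fp^h,y-p^h\rangle\ge-\varepsilon$. The first condition in (1) is the stopping test. □

For comparison, we record two cases in which the storage does not depend on $\varepsilon$. The proofs adapt the outer approximation method [7,8] and the usual penalty argument.

**Proposition 1.** *Let Assumption 1 hold. A span method with five vectors solves* **EP$_\varepsilon$** *in each of the following cases:*

*(i) $F$ is the gradient of a convex function $\varphi$.*

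*(ii) All $T_n$ equal one nonexpansive cutter $T$.*

**Proof.** Let $A$ be strongly monotone and Lipschitz, and let $Q\neq\emptyset$ be the intersection of $\mathbb B$ with at most two half-spaces. For small $t>0$, the iteration $x\mapsto P_Q(x-tAx)$ converges to the solution of the variational inequality. For any $\eta>0$ it therefore reaches a point $x\in Q$ with
$$\langle Ax,y-x\rangle\ge-\eta\qquad(y\in Q). \tag{6}$$
Each projection lies in the span of its argument and the two normals, so five vectors suffice in both uses below.

(i) Put $g=\varphi+\frac\varepsilon8\|\cdot\|^2$, $A=\nabla g$, $\eta=\varepsilon^3/16$ and $Q_1=\mathbb B$. Find $x^n$ satisfying (6) on $Q_n$, and make a call there. If $\|y^n-x^n\|>\varepsilon$, continue with
$$Q_{n+1}=\mathbb B\cap H(x^n,y^n)\cap\{y:\langle Ax^n,y-x^n\rangle\ge-\eta\}\supset C .$$
Strong convexity gives $g(x^{n+1})\ge g(x^n)-\eta+\varepsilon^3/8$. Since $g$ is bounded on $\mathbb B$, the process stops, and then (6) implies (1).

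(ii) Apply (6) with $Q=\mathbb B$, $\eta=\varepsilon/2$ and $A=F+\frac\varepsilon4Id+5\varepsilon^{-2}(Id-T)$. For $y\in C$ we have $\langle x-Tx,y-x\rangle\le-\|x-Tx\|^2$. Hence
$$4\ge\langle Fx,y-x\rangle\ge-\varepsilon+5\varepsilon^{-2}\|x-Tx\|^2,$$
which implies (1). □

## 4. A Worst-Case Example

Fix $\rho\in(0,1)$. Since $\mathcal H$ is infinite dimensional, we may regard it as a complex Hilbert space. Its inner product $(\cdot\mid\cdot)$ is linear in the first argument, and $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot\mid\cdot)$. In this section, subspaces, dimensions and linear maps are complex unless stated otherwise. Define
$$\gamma=\frac{1-iq}{1+iq},\qquad Fx=\gamma x,\qquad f(x,y)=\langle\gamma x,y-x\rangle. \tag{7}$$
Since $|\gamma|=1$ and $\operatorname{Re}\gamma=\rho$, conditions (A2) and (A3) hold, and $f(x,y)+f(y,x)=-\rho\|x-y\|^2$.

We use a model problem in the complex space $\ell^2$, indexed by $k\ge0$, with first basis vector $e_0$. Put
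$$(D\phi)_k=\phi_k-i\phi_{k-1}\quad(\phi_{-1}=0),\qquad\text{so that}\qquad(D^*\xi)_k=\xi_k+i\xi_{k+1},\quad\|D\|\le2 .$$
Let $\xi^*_k=\frac14\sqrt{1-q^2}\,q^k$, so that $\|\xi^*\|=\frac14$. Let $\Xi$ be the set of real sequences $\xi\in\ell^2$ with $\xi_0=\xi_0^*$. For real $\xi$,
$$\operatorname{Re}D^*\xi=\xi,\qquad\|D^*\xi\|^2=2\|\xi\|^2-\xi_0^2. \tag{8}$$
Hence $D^*\Xi$ is a closed real-affine set that does not contain $0$. For $k\ge1$, the number $(D\gamma D^*\xi^*)_k=-i(1+q^2)\xi^*_{k-1}$ is purely imaginary. Therefore
$$\langle\gamma D^*\xi^*,D^*(\xi-\xi^*)\rangle=0\qquad(\xi\in\Xi), \tag{9}$$
that is, $D^*\xi^*$ solves the model problem over $D^*\Xi$.

We will map the stored vectors into the model and answer calls by projecting there. Before each call, the map is changed in a way that is compatible with all earlier answers. The next lemma shows that this change can keep all the stored vectors away from the solution. It does so by replacing them with combinations of $2K$ geometric sequences with imaginary ratios, or limits of such combinations, whereas $\xi^*$ has the real ratio $q$.

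**Lemma 5.** *Let $M\subset\mathcal H$ be a subspace with $\dim M\le K$, and let $\Phi:M\to\ell^2$ be linear. There are a linear map $\Phi':M\to\ell^2$ and an operator $\Theta$ on $\ell^2$ with a real matrix, $\|\Theta\|\le1$ and $\Theta e_0=\Theta^*e_0=e_0$, such that, for all $v\in M$,*
$$\|\Phi'v\|\le\|\Phi v\|,\qquad D\Phi'v=\Theta D\Phi v,\qquad\|\operatorname{Re}\Phi'v-\xi^*\|\ge\tfrac14q^{2K+1}. \tag{10}$$

**Proof.** Linear maps $M\to\ell^2$ correspond to square-summable sequences $m=(m_k)$ in $M$ through $(\Phi_mv)_k=(v\mid m_k)$. Consider the real quadratic forms
$$A_m(v)=\|\Phi_mv\|^2=\sum_{k\ge0}\big(\langle v,m_k\rangle^2+\langle v,im_k\rangle^2\big),$$
$$B_m(v)=\sum_{k\ge1}\big(\operatorname{Re}(D\Phi_mv)_k\big)^2=\sum_{k\ge1}\langle v,m_k+im_{k-1}\rangle^2 .$$
We identify them with symmetric operators on $M$, viewed as a real space of dimension at most $2K$. Write $\Phi=\Phi_{\bar m}$. For $\eta\in(0,1]$, put
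$$X=A_{\bar m}+\eta Id-A_m,\qquad Y=B_{\bar m}+\eta Id-B_m .$$
We maximize $\ln\det X+\ln\det Y$ over all $m$ such that $m_0=\bar m_0$ and $X,Y$ are positive definite.

The feasible set contains $\bar m$. It is bounded because $\operatorname{tr}A_m=2\sum_k\|m_k\|^2$. Take a maximizing sequence along which $m$ converges weakly and $X,Y$ converge. The limits of $X$ and $Y$ are positive definite, since their determinants stay away from zero. By Fatou's lemma, the operators belonging to the weak limit dominate these limits. Hence the weak limit is a maximizer.

At this maximizer put $s_k=Y^{-1}(m_k+im_{k-1})$ for $k\ge1$. Note that $s_k\to0$ and that $X$ commutes with multiplication by $i$. For $k\ge1$, the derivative with respect to $m_k$ in a direction $u$ is
$$-4\langle X^{-1}m_k,u\rangle-2\langle s_k,u\rangle-2\langle s_{k+1},iu\rangle .$$
It vanishes, so
$$m_k=-\tfrac12X(s_k-is_{k+1})\qquad(k\ge1). \tag{11}$$
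Substituting (11) into $Ys_k=m_k+im_{k-1}$ gives
$$s_{k+1}-s_{k-1}=Es_k\quad(k\ge2),\qquad E=(-2iX^{-1})(X+Y).$$

The operator $E$ is the product of a skew-symmetric and a positive definite operator, so it is similar to a skew-symmetric one. Fix a real basis of $M$, and regard $E$ as a real matrix and $s_k$ as real columns. Then $E$ is diagonalizable over $\mathbb C$ with eigenvalues $i\omega$, $\omega\in\mathbb R$. Write a coordinate of $s_k$ in an eigenbasis as $i^kt_k$. Then
$$t_{k+1}+t_{k-1}=\omega t_k\quad(k\ge2),\qquad t_k\to0 .$$
If $|\omega|\le2$, this forces $t_k=0$. Otherwise $(t_k)_{k\ge1}$ is a multiple of $(\tau^k)$, where $\tau\in(-1,1)$ solves $\tau+1/\tau=\omega$. By (11), there are thus $\tau_1,\ldots,\tau_{2K}\in(-1,1)$ with the following property. For every $v\in M$, the sequence $\operatorname{Re}(\Phi_mv)_k=\langle v,m_k\rangle$, $k\ge1$, is a linear combination of the sequences $((i\tau_j)^k)_{k\ge1}$.

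Define $\psi\in\ell^2$ by
$$\sum_{k\ge0}\psi_kw^k=\frac{\sqrt{1-q^2}}{1-qw}\;w\prod_{j=1}^{2K}\frac{w-i\tau_j}{1+i\tau_jw}. \tag{12}$$
The factors of the product have modulus one on the unit circle, so $\|\psi\|=1$. The function (12) vanishes at $0$ and at every $i\tau_j$. At $w=q$, each factor has squared modulus $(q^2+\tau_j^2)/(1+q^2\tau_j^2)\ge q^2$. Consequently,
$$\sum_k\psi_k\operatorname{Re}(\Phi_mv)_k=0\quad(v\in M),\qquad\Big|\sum_k\psi_k\xi_k^*\Big|\ge\tfrac14q^{2K+1}. \tag{13}$$

Now let $\eta\to0$ along a sequence for which the maximizers converge weakly and each $\tau_j$ converges in $[-1,1]$. The functions (12) converge boundedly on the unit circle, except possibly at $\pm i$. Hence $\psi$ converges in norm, and (13) passes to the limit. The limit $m$ satisfies $m_0=\bar m_0$, $A_m\le A_{\bar m}$ and $B_m\le B_{\bar m}$. Put $\Phi'=\Phi_m$. The first relation in (10) is $A_m\le A_{\bar m}$. The third follows from (13) and the Cauchy–Schwarz inequality.

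Finally, $B_m\le B_{\bar m}$ says that
$$(\operatorname{Re}(D\Phi v)_k)_{k\ge1}\mapsto(\operatorname{Re}(D\Phi'v)_k)_{k\ge1}$$
is a well-defined real-linear map of norm at most one. Extend it by zero on the orthogonal complement of its domain, let it act as the identity on the coordinate $k=0$, and complexify. The resulting operator $\Theta$ satisfies $\operatorname{Re}D\Phi'v=\operatorname{Re}\Theta D\Phi v$. Applying this also to $iv$ gives the second relation in (10). □

Given finitely many pairs $(x^j,y^j)$, call a triple $(M,\Phi,U)$ *admissible* if:

(a) $M\subset\mathcal H$ is a finite-dimensional subspace, and $\Phi:M\to\ell^2$ is linear with $\|\Phi v\|<\|v\|$ for $v\ne0$;

(b) $U:\ell^2\to\mathcal H$ is a linear isometry, and $2U^*v=D\Phi v$ for $v\in M$;

(c) $\langle x^j-y^j,2U\zeta-y^j\rangle=0$ for all $j$ and all $\zeta\in\Xi$.

By (c), every point of $2U\Xi$ is still a candidate for a fixed point.

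Let $M_0$ be the span of the initial vectors of the method. Reserve a sequence of mutually orthogonal, infinite-dimensional closed subspaces of $M_0^\perp$. A vector or an isometry is called *fresh* if it lies in, or maps into, a reserved subspace not used before. It is then orthogonal to everything constructed earlier.

**Lemma 6.** *Let $(M,\Phi,U)$ be admissible, let $x\in M$, and let $c$ be the point of $D^*\Xi$ nearest to $\Phi x$. There is a vector $y$, with a nonzero fresh component, such that*
$$\|\Phi x-c\|\le\sqrt2\,\|x-y\| \tag{14}$$
*and $\Phi$ extends to make $(M+\mathbb Cy,\Phi,U)$ admissible with the pair $(x,y)$ added.*

**Proof.** We first find $w\in\mathcal H$ such that
$$\|w\|=\|c\|,\qquad2U^*w=Dc,\qquad(v\mid w)=(\Phi v\mid c)\quad(v\in M). \tag{15}$$
Let $N=(Id-\frac14D^*D)^{1/2}$ and $v^\perp=v-UU^*v$. By (a) and (b),
$$\|v^\perp\|^2=\|v\|^2-\tfrac14\|D\Phi v\|^2\ge\|N\Phi v\|^2\qquad(v\in M).$$
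Thus $v^\perp\mapsto(N\Phi v\mid Nc)$ is a well-defined functional of norm at most $\|Nc\|$ on $\{v^\perp:v\in M\}$. Represent it by a vector of this subspace, and add a fresh vector to obtain $w'$ with $\|w'\|=\|Nc\|$. Then $U^*w'=0$, and $w=\frac12UDc+w'$ satisfies (15).

It follows from (15) that
$$\|v+\lambda w\|^2-\|\Phi v+\lambda c\|^2=\|v\|^2-\|\Phi v\|^2\qquad(v\in M,\ \lambda\in\mathbb C). \tag{16}$$
Hence $d:=\|x-w\|\ge\|\Phi x-c\|$. Moreover $d>0$, by (a) if $x\ne0$ and by $c\ne0$ if $x=0$. Take a fresh unit vector $u$ and put
$$y=\tfrac12(x+w+du),\qquad\Phi y=\tfrac12(\Phi x+c).$$
Then $\|x-y\|=d/\sqrt2$, which gives (14), and (b) is clear. With $v'=v+\frac\lambda2x$, identity (16) yields
$$\|v+\lambda y\|^2-\|\Phi(v+\lambda y)\|^2=\|v'\|^2-\|\Phi v'\|^2+\tfrac14|\lambda|^2d^2,$$
which proves (a). For $\zeta\in\Xi$, relations (b) and (15) give
$$\langle x-w,2U\zeta-w\rangle=\langle\Phi x-c,D^*\zeta-c\rangle=0 .$$
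So $x-y=\frac12(x-w-du)$ is orthogonal, for $\langle\cdot,\cdot\rangle$, both to $2U\zeta-w$ and to $w-y=-\frac12(x-w+du)$. This proves (c). □

We can now prove the lower bound.

**Theorem 3.** *Let $0<\rho<1$, let $f$ be given by (7), and let*
$$\varepsilon<\rho\,q^{2K+1}/22 .$$
*For every span method with $K$ vectors there are $z\in\mathbb B$ and continuous cutters $T_n$, satisfying the DC principle and $\operatorname{Fix}T_n=\{z\}$, on which the method either never stops or returns a point violating (1). If in this run the method stops and its calls are at distinct points, then all $T_n$ can be taken equal.*

**Proof.** Start with $M=M_0$, $\Phi=0$ and a fresh isometry $U$. This triple is admissible. Linear combinations and evaluations of $F$ do not leave $M$.

When the method is about to make a call at $x^n$, restrict $\Phi$ to the complex span of the vectors it holds, and call this span $M$. Then $\dim M\le K$ and $x^n\in M$. Apply Lemma 5, take a fresh isometry $W$, and put
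$$U'=U\Theta^*+W(Id-\Theta\Theta^*)^{1/2}.$$
This is an isometry with $U'e_0=Ue_0$. For $v\in M$ we have $2U'^*v=\Theta D\Phi v=D\Phi'v$. Since $\Theta^*\Xi\subset\Xi$ and $W$ is fresh, (c) is preserved. Thus $(M,\Phi',U')$ is admissible. Rename it $(M,\Phi,U)$, and let Lemma 6 supply the answer $y^n\ne x^n$ and the next triple. We distinguish two cases.

**Case I:** The method never stops. The point $z=2\xi_0^*Ue_0\in\mathbb B$ is the same at all stages. By (c), $\langle x^n-y^n,z-y^n\rangle=0$ for all $n$.

**Case II:** The method stops after a call at $x$ with answer $y$. If $\|x-y\|>\varepsilon$, choose $z$ as in Case I. Otherwise write $\phi=\Phi x$ and $c=D^*\xi$ with $\xi\in\Xi$, as in Lemma 6, so that $\|\phi-c\|\le\sqrt2\,\varepsilon$. By (8) and (10),
$$r:=\|\xi-\xi^*\|\ge\tfrac14q^{2K+1}-\sqrt2\,\varepsilon,\qquad\text{and hence}\qquad\rho r>4\varepsilon .$$
Put
$$\zeta=\xi^*-\frac{\xi-\xi^*}{4r}\in\Xi,\qquad z=2U\zeta .$$
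Then $\|z\|\le1$, and (c) gives $\langle x^n-y^n,z-y^n\rangle=0$ for all $n$. We have $D^*\zeta-c=-(1+\frac1{4r})D^*(\xi-\xi^*)$. Therefore (8) and (9) yield
$$\langle\gamma c,D^*\zeta-c\rangle=-2\rho r\big(r+\tfrac14\big),\qquad\|c\|\le\sqrt2\big(r+\tfrac14\big)=\|D^*\zeta-c\| .$$
Using (b) and then $\|x\|\ge\|\phi\|$, we obtain
$$\begin{aligned}f(x,z)&=\langle\gamma\phi,D^*\zeta\rangle-\rho\|x\|^2\le\langle\gamma\phi,D^*\zeta-\phi\rangle\\&\le\langle\gamma c,D^*\zeta-c\rangle+\|\phi-c\|\big(\|D^*\zeta-c\|+\|c\|\big)\\&\le-\big(r+\tfrac14\big)(2\rho r-4\varepsilon)<-\varepsilon .\end{aligned}$$

In both cases, apply Lemma 3 to each single pair $(x^n,y^n)$ to obtain $T_n$, and put $T_n\equiv z$ for unused indices. The method is deterministic, so it reproduces the constructed run on this instance and fails. If the run is finite and the points $x^n$ are distinct, apply Lemma 3 to all pairs at once. □

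**Proof of Theorem 1.** The upper bounds follow from Theorem 2, the definition of $h$, and $\ln(1/q)=\operatorname{artanh}\rho\ge\rho$.

A method that is correct for $\rho$ is also correct on all instances with a modulus $\rho'\in[\rho,1)$. For $\rho'>0$ and $K=K(\rho,\varepsilon)$, Theorem 3 therefore gives
$$(2K+1)\operatorname{artanh}\rho'\ge\ln\frac{\rho'}{22\varepsilon}.$$
The choice $\rho'=\rho$ proves the lower bound for fixed $\rho$.

For the uniform bound take $\rho'=\max\{\rho,44\varepsilon\}\le\frac12$. We have $\operatorname{artanh}\rho'\le2\rho'$, and $\ln(t/22)\ge\frac16\ln(1+t)$ for $t\ge44$. Hence $3K\ge\Lambda(\rho',\varepsilon)/12$. Finally, if $\rho'=44\varepsilon$, then $\Lambda(\rho',\varepsilon)\ge1/(12\varepsilon)\ge\Lambda(\rho,\varepsilon)/12$. □

**Remark 3.** For one cutter, the method of [3] reads $x^{n+1}=x^n-t_n(x^n-Tx^n+\alpha_nFx^n)$ with $t_n>0$, so it is a span method with three vectors. In the run above, $x^{n+1}$ inherits the fresh component of $y^n$, and the iterates are distinct. Fix the parameters, the starting point, an index $N$ and $\varepsilon<\rho q^7/22$. Theorem 3 then gives one continuous cutter satisfying the DC principle for which $x^N$ violates (1). Thus the convergence established in [3] has no uniform rate, even in the sense of (1).

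## 5. Conclusions

We found the order of the storage needed by deterministic span methods for Lipschitz monotone equilibrium problems over the bounded fixed-point set of a sequence of cutters. For $\rho\le1/2$ it is $\rho^{-1}\ln(1+\rho/\varepsilon)$. This is also the order of the length of the splitting trajectory in Section 3, so keeping that whole trajectory is optimal up to a constant factor. For gradients, or for one fixed nonexpansive cutter, five vectors suffice.

Several questions remain. The lower bound does not cover randomized methods, methods outside the span model, or methods that re-evaluate one fixed cutter at exactly the same points in order to recover discarded vectors. The leading constant for fixed $\rho$ is determined only within a factor of two. Algorithm 1 was designed to attain the storage bound, and its bound on the number of calls is far too large for practical use.
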